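# The Limits of Pareto-Improving Data-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much two Hotelling competitors and their consumers can gain from data sharing that harms none of them. We allow arbitrary consumer densities and arbitrary divisions of data, and assume a covered market and pure-strategy price equilibria. Sharing exact locations, as proposed by Gradwohl and Tennenholtz, raises joint profit by at most about 31%. Adding a one-bit label lifts this ceiling to about 59%, and no system of labels that protects every consumer in every realization does better. The combined gain of firms and consumers is at most about 90% of initial joint profit, and consumers alone can approach this amount. All three bounds are tight, and we find the exact ceiling for every weighting of profit against consumer welfare.

## 1 Introduction

Policy makers would like competing firms to share their data. Firms worry that sharing will erode their profits, and consumers that it will raise their prices. Gradwohl and Tennenholtz (2022), henceforth GT, show that both objections can be met at once. If each firm discloses the locations of a well-chosen list of consumers, then both firms gain and no consumer loses.

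The gains in their benchmark are modest. With four equal and uniformly distributed segments of consumers, their firm-optimal mechanism raises joint profit by 4%, and their consumer-optimal mechanism gives consumers 8% of joint profit. These numbers might reflect the uniform distribution, the restriction to lists of exact locations, or a limitation of Pareto-improving sharing itself.

In this paper we separate the three explanations. We work in GT's Hotelling model, where a consumer's location may be known to one firm, to both, or to neither. We keep their assumptions of a covered market and pure-strategy equilibria, but allow all consumer densities. We also let a firm send an arbitrary label in place of a location. If labels are random, we require that no consumer be harmed in any realization. The table reports gains as a fraction of joint profit without sharing.

| | Gain in joint profit | Gain in joint profit plus consumer welfare |
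|---|---|---|
| GT's uniform benchmark | 4% | 8% |
| Supremum when uniform prices are unchanged | ≈ 31.0% | ≈ 58.2% |
| Supremum over all such mechanisms | ≈ 59.4% | ≈ 90.3% |

Our main result is the last row, together with the exact ceiling for every intermediate weight on consumer welfare.

Lists cannot raise profit beyond the 31% ceiling, even when they move uniform prices. What goes further is a message that is *less* precise than a location. One firm flags the consumers who are loyal to its rival, without saying how loyal they are. The rival keeps charging these consumers the old price, and is then willing to cut its uniform price. This corrects the misallocation of consumers about whom *neither* firm has data.

The markets that approach the ceilings have unique equilibrium prices before and after sharing, and the mechanisms need no monetary transfers. The markets for the last row are highly asymmetric. Some asymmetry is necessary, since the middle row applies whenever the two initial uniform prices are equal.

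We also compare mechanisms within a fixed market. The joint profit of GT's firm-optimal list can be exceeded by a factor approaching 1.4486, and by no more.

**Organization of the paper.** Section 2 sets up the model. Section 3 treats markets without anonymous consumers and develops the tools used later. Section 4 adds anonymous consumers and contains the one-bit mechanism and the main result. Appendix A verifies the properties of the extremal parameters.

**Related literature.** The closest work is GT, whose Appendix A gives a firm-optimal Pareto-improving list for general distributions under a balance condition. Gradwohl and Tennenholtz (2023) treat the case of a single data holder who may charge for its data. Both papers consider only exact locations, and neither bounds the gains across markets.

Choe, Cong, and Wang (2024) show that a data-rich firm can *raise* its rival's uniform price by sharing data while withholding the rival's most loyal consumers. This harms consumers. Our flag uses the same channel in the opposite direction.

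Two ingredients of our constructions come from monopoly pricing. Ali, Lewis, and Vasserman (2023) obtain Pareto gains by grouping high-value consumers at the old price, so that others can be offered less. Bergemann, Brooks, and Morris (2015) use equal-revenue distributions, and pool high with low values to pass surplus to consumers. Li (2020) and Elliott, Galeotti, Koh, and Li (2021) study a designer who chooses what competing firms know. Here the firms already hold data, and the resulting equilibrium fixes a payoff that each participant must be guaranteed.

Worst-case surplus bounds have been obtained for monopoly (Kremer and Snyder, 2018) and for Cournot competition (Anderson and Renault, 2003; Condorelli and Szentes, 2022). Bounding a distribution through a best-response condition, as we do in Lemma 2, is also standard in auction theory (e.g., Hartline, Hoy, and Taggart, 2014). The new difficulty is that anonymous consumers enter both firms' best-response conditions, and a tight bound must use the two together.

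Finally, Tsoy and Konstantinov (2023) and Colin-Mourre, Garrido-Lucero, and Loiseau (2026) study competitors who share training data. In those models data improves product quality and is not used for personalized pricing.

## 2 Model and Preliminaries

Firms $A$ and $B$ are located at the ends of the unit interval, have zero costs, and charge nonnegative prices. With transportation cost $t$, a consumer at $\theta$ is willing to pay a premium of $x=t(1-2\theta)$ for $A$'s good. We identify the consumer with $x$. Up to a constant, buying at price $z$ gives her utility $x-z$ from $A$ and $-z$ from $B$. The market is covered, meaning that every consumer buys one unit. Efficiency requires that she buy from $A$ if $x>0$ and from $B$ if $x<0$.

There are four segments. Locations in $S_A$ are known only to $A$, those in $S_B$ only to $B$, those in $S_{AB}$ to both, and those in $S_\emptyset$ to neither. We call consumers in $S_\emptyset$ *anonymous*. A firm observes a consumer's segment only if it knows her location. A *market* consists of four finite measures $\mu_A,\mu_B,\mu_{AB},\mu_\emptyset$ on $[-t,t]$, each with a density. Only ratios will matter, so we do not normalize the total mass. All our examples use $t=2$.

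A *mechanism* specifies, for each consumer in $S_B$, whether $B$ discloses her location to $A$, sends $A$ a label, or sends nothing. It does the same for $A$ on $S_A$. The choice may be any measurable, possibly random, function of the location. A *list* is a deterministic mechanism with no labels. Lists are the mechanisms studied by GT.

Events occur in the following order:

1. The firms commit to a mechanism.
2. Each firm posts a uniform price and a price for each label it may receive. The firms do so simultaneously and publicly.
3. A consumer arrives, and the firms that know her location simultaneously make personalized offers.
4. The consumer buys.

A label price or a personalized price replaces that firm's uniform price. An indifferent consumer buys from a firm whose personalized price is positive, if there is exactly one, and otherwise from the closer firm. Throughout, *equilibrium* means pure subgame perfect equilibrium, and we ignore sets of consumers of measure zero.

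The last two stages are standard (Thisse and Vives, 1988).

**Lemma 1.** *Suppose $A$'s posted price for consumer $x\in S_B$ is $z$. She buys from $A$ at price $z$ if $z\le x$, and otherwise from $B$ at price $z-x$. In both cases her utility is $x-z$. Disclosing her location gives the same outcome as $z=x^+=\max\{x,0\}$. The symmetric statements hold on $S_A$.*

**Proof.** The highest price at which $B$ can match $A$'s offer is $z-x$, and matching is profitable exactly when this is positive. If both firms know the location, Bertrand competition drives the farther firm's price to zero, and the closer firm sells at $|x|$. ∎

Fix an equilibrium without sharing. Let $p_A,p_B$ be its uniform prices and $\Pi$ its joint profit. Given a mechanism and an equilibrium under it, let $\Delta\Pi$ and $\Delta CW$ be the changes in joint profit and in consumer welfare.

The mechanism is *harmless* if no consumer's utility falls, whatever message is realized. It is *Pareto-improving* if it is harmless, neither firm's profit falls, and $\Delta\Pi+\Delta CW>0$. For deterministic mechanisms this is GT's definition.

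Let $R_A$ and $R_B$ be the revenues earned at the uniform prices without sharing. A firm's uniform price has no effect on what it earns from consumers whose locations it knows. Equilibrium therefore means that, for all $z\ge0$,

$$
\begin{aligned}
z\,[\mu_B(x\ge z)+\mu_\emptyset(x+p_B\ge z)]&\le R_A,\\
z\,[\mu_A(-x\ge z)+\mu_\emptyset(p_A-x\ge z)]&\le R_B,
\end{aligned}\tag{1}
$$

with equality at $z=p_A$ and $z=p_B$, respectively. By Lemma 1,

$$
\Pi\ \ge\ R_A+R_B+\int_{0\le x<p_A}(p_A-x)\,d\mu_B+\int_{0\le -x<p_B}(p_B+x)\,d\mu_A. \tag{2}
$$

Define a consumer's *value* for $A$ to be $y=x$ on $S_B$ and $y=x+p_B$ on $S_\emptyset$. Let $\nu$ be the distribution of values on these two segments together.

**Lemma 2.** *Suppose $p_A>0$, and let $V:[0,1)\to[0,\infty)$ be bounded, nondecreasing, and zero near $0$. Then*

$$
\int_{[0,p_A)}p_A\,V(y/p_A)\,d\nu(y)\ \le\ R_A\int_0^1\frac{V(u)}{u^2}\,du .
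$$

*The symmetric statement holds for firm $B$.*

**Proof.** For $a\in(0,1)$, condition (1) gives $p_A\,\nu([ap_A,p_A))\le R_A/a-R_A=R_A\int_a^1u^{-2}du$. This is the claim for the indicator of $[a,1)$. Integrating over the level sets of $V$ gives the general case. ∎

We measure the gain from sharing by $\Delta\Pi+w\,\Delta CW$, where $w\in[0,1]$. Throughout, $\tau=1-w$. If the surplus from a consumer's purchase changes by $\delta W$ and her utility changes by $\delta u$, then her contribution to this gain is

$$
\delta W-\tau\,\delta u. \tag{3}
$$

Under a harmless mechanism, her contribution can be positive only if she switches to the closer firm.

## 3 Warm Up: Two Segments

We first bound the gains on $S_A$ and $S_B$. A misallocated consumer in $S_B$ has $0<x<p_A$. If $x$ is small, little is gained by moving her, and she already contributes much to $\Pi$. If $x$ is close to $p_A$ the reverse is true, but there cannot be many such consumers, or $A$ would have cut its price.

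To quantify this tradeoff, define for $\gamma>0$

$$
\varphi(u)=\big(u-\gamma(1-u)\big)^+,\qquad g=g(\gamma)=\int_0^1\frac{\varphi(u)}{u^2}\,du=(1+\gamma)\ln\Big(1+\frac1\gamma\Big)-1 .
$$

The function $g$ decreases continuously from $\infty$ to $0$. For $a\in(0,1]$, let

$$
L(a)=\int_a^1\frac{du}{u}=\ln\frac1a,\qquad T(a)=\int_a^1\frac{1-u}{u^2}\,du=\frac1a-1-\ln\frac1a .
$$

Thus $\int_a^1\varphi(u)u^{-2}du=L(a)-\gamma T(a)$ whenever $a\ge\gamma/(1+\gamma)$.

Call the $S_B$ consumers with $x>p_A$ *loyal* to $A$. Let $G_\ell$ and $G_\emptyset$ be the contributions of loyal and of anonymous consumers to $\Delta\Pi+w\Delta CW$.

**Lemma 3.** *Let $\rho\ge0$ and $\gamma=\tau+\rho>0$. Every harmless mechanism satisfies $G_\ell\le0$ and*

$$
\Delta\Pi+w\Delta CW-\rho\Pi\ \le\ G_\emptyset+G_\ell+I+gR_B-\rho(R_A+R_B),
$$

*where $I=\int_{[0,p_A)}p_A\,\varphi(x/p_A)\,d\mu_B\le gR_A$.*

**Proof.** Consumers in $S_{AB}$, and consumers in $S_B$ with $x\notin[0,p_A)$, already buy from the closer firm. By (3), each contributes at most zero.

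Now take $x\in[0,p_A)$ on $S_B$. If she stays with $B$, she contributes at most zero. If she switches, then $\delta W=x$, and by Lemma 1 she pays at most $x$, so $\delta u\ge p_A-x$. In either case, her contribution minus $\rho(p_A-x)$ is at most $(x-\gamma(p_A-x))^+=p_A\varphi(x/p_A)$.

Integrating gives $I$, and $I\le gR_A$ by Lemma 2. The corresponding integral on $S_A$ is at most $gR_B$. Combining these bounds with (2) proves the lemma. ∎

Our examples are built from one family of distributions. For $a,k\in(0,1)$, let $E(a,k)$ have density $k/u^2$ on $[a,1)$ and density $2$ on $[1,3/2]$. A seller who faces these values and posts price $u$ earns

$$
H(u)=\begin{cases}(1-k)u+k\min\{1,u/a\}&\text{if }u\le1,\\ u(3-2u)^+&\text{if }u\ge1.\end{cases}
$$

Hence

$$
H(1)=1,\qquad H(u)\le1-(1-k)|u-1|\ \text{ on }[0,3/2],\qquad H(u)=0\ \text{ for }u\ge3/2. \tag{4}
$$

In particular, $1$ is the unique optimal price. Property (4) survives the removal of any consumers with values below $1$.

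**Proposition 1.** *Let $\rho_0(w)$ be the unique positive solution of $\rho=g(\tau+\rho)$. Suppose that $S_\emptyset$ is empty, or that $p_A=p_B$, or that the mechanism leaves uniform prices unchanged. Then every harmless mechanism satisfies*

$$
\Delta\Pi+w\Delta CW\le\rho_0(w)\,\Pi .
$$

*Pareto-improving lists approach this bound in symmetric two-segment markets.*

The endpoints have closed forms. If $\Omega\approx0.5671$ solves $\Omega=e^{-\Omega}$, then

$$
\rho_0(0)=\frac{2\Omega-1}{1-\Omega}\approx0.310,\qquad \rho_0(1)=\frac1{e-1}\approx0.582 .
$$

**Proof.** In each of the three cases no anonymous consumer switches to the closer firm, so $G_\emptyset\le0$. The bound is Lemma 3 with $\rho=\rho_0(w)=g$.

For tightness, let $c=\gamma/(1+\gamma)$, let $\mu_B=E(c,k)$, and let $\mu_A$ be its mirror image. Each firm discloses the consumers with $|x|\in[c,1)$. By (4), uniform prices equal $1$ before and after sharing. On each segment,

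$$
\Pi=1+kT(c),\qquad \Delta\Pi=k\,(L(c)-T(c)),\qquad \Delta CW=kT(c).
$$

As $k\to1$, we get $\Delta\Pi+w\Delta CW-\rho\Pi\to L(c)-\gamma T(c)-\rho=g-\rho=0$.

By symmetry, both firms gain if $L(c)>T(c)$. The function $\gamma-g(\gamma)$ is increasing and vanishes at $1/(e-1)$. At our $\gamma$ it equals $\tau\ge0$. So $\gamma\ge1/(e-1)$, which gives $L=L(c)\in(0,1]$. On this range $e^L-1<2L$, and this is the inequality $T(c)<L(c)$. ∎

In GT's uniform benchmark, Pareto-improving sharing can eliminate all deadweight loss. The markets above show that no positive fraction can be guaranteed in general.

**Corollary 1.** *For every $\delta>0$ there is a symmetric two-segment market in which every Pareto-improving mechanism removes less than a fraction $\delta$ of the deadweight loss.*

**Proof.** Take $\mu_B=E(c,1/2)$ and its mirror image. Then $R_A=R_B=1$, and the deadweight loss is $\ln(1/c)$. Since $\Delta\Pi\ge0$, Lemma 3 with $w=1/2$ and $\rho=0$ gives $\Delta\Pi+\Delta CW\le2\Delta\Pi+\Delta CW\le4g(1/2)$. Now let $c\to0$. ∎

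## 4 Four Segments

When $p_A>p_B$, anonymous consumers with $0<x<p_A-p_B$ also buy from the wrong firm. Nobody has data about them, so only a change in uniform prices can move them.

### 4.1 Sharing Lists

A list cannot turn this misallocation into profit. Any cut in $A$'s uniform price must also be offered to $A$'s loyal consumers, and $A$ has already found such cuts unprofitable. We give a direct proof, because the optimality argument in GT's Appendix A treats anonymous consumers as efficiently allocated.

**Proposition 2.** *In every market, every harmless list satisfies $\Delta\Pi\le\rho_0(0)\,\Pi$.*

**Proof.** Assume $p_A\ge p_B$ and set $w=0$. By Lemma 3, it suffices to show $G_\emptyset+G_\ell\le0$.

A disclosed loyal consumer would pay $x>p_A$, so none is disclosed. All loyal and anonymous consumers therefore face $A$'s new uniform price $z$. Harmlessness has three consequences for them:

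- A consumer who stays with her firm pays no more than before. All loyal consumers stay.
- An anonymous consumer who moves from $A$ to $B$ pays at most $p_B$.
- An anonymous consumer who moves from $B$ to $A$ has $z\le y<p_A$.

If $z\le p_B$ or $z\ge p_A$, then none of these consumers pays more than before.

Otherwise, let $m_0=\nu([p_A,\infty))$ and $m=\nu([z,p_A))$. The mass $m_0$ that paid $p_A$ now pays at most $z$, and the consumers who move to $A$ add at most $zm$. So $G_\emptyset+G_\ell\le z(m_0+m)-p_Am_0$, which is nonpositive by (1). ∎

### 4.2 Sharing One Bit

We now construct a market in which $A$ is a premium seller and $B$ is a discounter. Anonymous consumers prefer $A$ but buy from $B$. Firm $A$ will not cut its price, because it cannot tell them apart from its loyal consumers. Firm $B$ will not raise its price, because it serves a large mass of nearly indifferent consumers.

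Fix $0<q<h\le1$ and $c,k\in(0,1)$, and let $\varepsilon>0$ be small. Write

$$
r=r(q)=\Big(\frac1{\sqrt q}-1\Big)^2=\max_{s>0}\ (1-s)\Big(\frac1q-\frac1s\Big),
$$

where the maximum is attained at $s=\sqrt q$. The market is as follows.

- On $S_B$, the distribution of $x$ is $E(h,k)$. If $h=1$, only the part on $[1,3/2]$ is present.
- On $S_\emptyset$, the variable $y=x+\varepsilon$ has density $k/y^2$ on $[q,h)$.
- On $S_A$, the variable $u=-x/\varepsilon$ has distribution $(r/\varepsilon)\,E(c,k)$.
- Segment $S_{AB}$ is empty.

In the *flag mechanism*, firm $B$ discloses the consumers with $x\in[h,1)$ and attaches one common label to all those with $x\ge1$. Firm $A$ discloses the consumers with $u\in[c,1)$. Define

$$
\Gamma_A=1-\frac qh+L(h)-rT(c),\qquad \Gamma_B=rL(c)-T(h).
$$

**Proposition 3.** *For all sufficiently small $\varepsilon$, the following hold.*

1. *Without sharing, the unique equilibrium uniform prices are $(1,\varepsilon)$.*
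2. *Under the flag mechanism, the unique equilibrium uniform prices are $(q,\varepsilon)$, and flagged consumers pay $1$.*
3. *The flag mechanism is harmless. Firm $A$ gains $k\Gamma_A$, firm $B$ gains $k\Gamma_B-O(\varepsilon)$, and*

$$
\Delta CW=k\Big[\int_q^h\frac{y-q}{y^2}\,dy+T(h)+rT(c)\Big],\qquad \Pi=1+r+k\,[T(h)+rT(c)]+O(\varepsilon).
$$

4. *If $h=1$, no list is Pareto-improving.*

**Proof.** We first show that $\varepsilon$ is $B$'s unique best response to every $p_A\le1$. At price $z$, firm $B$ earns $rH(z/\varepsilon)$ on $S_A$.

On $[0,3\varepsilon/2]$, property (4) shows that moving from $\varepsilon$ to $z$ loses at least $r(1-k)|z-\varepsilon|/\varepsilon$ on $S_A$. On the same interval, $B$'s revenue from $S_\emptyset$ is Lipschitz in $z$ with constant $3/q^2$. For small $\varepsilon$ the loss dominates.

If $z>3\varepsilon/2$, then $B$ sells only to anonymous consumers with $y<s$, where $s=1-z+\varepsilon$. It earns nothing if $s\le q$. Otherwise it earns at most

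$$
(1-s+\varepsilon)\,k\Big(\frac1q-\frac1s\Big)\le kr+\frac\varepsilon q<r,
$$

whereas price $\varepsilon$ earns at least $r$. The only fact about $S_A$ used here is (4). The conclusion therefore persists when any consumers with $u<1$ are disclosed.

*Part 1.* Against $p_B=\varepsilon$, the distribution of values for $A$ is $E(q,k)$, so $A$'s unique best response is $1$. Thus $(1,\varepsilon)$ is the only equilibrium with $p_A\le1$.

Suppose there is an equilibrium with $p_A>1$. If $B$ sells nothing on $S_\emptyset$, then (4) forces $p_B=\varepsilon$ and hence $p_A=1$, a contradiction. So the cutoff $y=p_A-p_B+\varepsilon$ exceeds $q$.

Firm $A$ then earns $p_Ak(1/y-1/h)^+$ on $S_\emptyset$ and $p_A(3-2p_A)^+$ on $S_B$. Both terms are locally nonincreasing in $p_A$, and strictly decreasing where positive. For the first term this holds because its derivative, $k(1/y-1/h-p_A/y^2)$, is negative when $y<h\le1<p_A$. The sum is positive, since price $1$ would earn at least $1$. So a small price cut is profitable, again a contradiction.

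*Part 2.* The values of flagged consumers are uniform on $[1,3/2]$, so their unique optimal price is $1$. Firm $A$'s uniform price now applies only to $S_\emptyset$.

Fix any $p_B$, and let $d=p_B-\varepsilon\ge-\varepsilon$. For $y\in[q,h]$, price $y+d$ earns $k(y+d)(1/y-1/h)$. The derivative in $y$ is $-k(1/h+d/y^2)$, which is negative when $\varepsilon<q^2$. So $A$ charges $q+d$ and serves all anonymous consumers.

In any equilibrium, then, $B$ sells nothing on $S_\emptyset$. This forces $p_B=\varepsilon$ and $p_A=q$. Conversely, we have shown that $\varepsilon$ is a best response to $q$.

*Part 3.* Flagged consumers, and consumers with $u\ge1$ on $S_A$, are unaffected. The others switch firms, with the following changes in payoffs.

| Consumer | Firm $A$ | Firm $B$ | Her utility |
|---|---|---|---|
| $S_B$, $x\in[h,1)$ | $x$ | $-(1-x)$ | $1-x$ |
| $S_\emptyset$, $y\in[q,h)$ | $q$ | $-\varepsilon$ | $y-q$ |
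| $S_A$, $u\in[c,1)$ | $-\varepsilon(1-u)$ | $\varepsilon u$ | $\varepsilon(1-u)$ |

The last column is nonnegative, and integrating the columns gives the stated gains. Without sharing, $R_A=1$ and $R_B=r+O(\varepsilon)$, and personalized prices earn $kT(h)+krT(c)$.

*Part 4.* If $h=1$, a harmless list discloses no consumer of $S_B$ and no consumer of $S_A$ with $u>1$. The proof of Part 1 still applies, so uniform prices remain $(1,\varepsilon)$. Firm $A$ loses on every consumer it discloses and gains nothing in return. ∎

For example, take $q=1/4$, $h=1$, and $c=1/2$. No list is Pareto-improving, yet both firms gain from the flag mechanism. As $\varepsilon\to0$ and then $k\to1$, joint profit rises by a fraction $(2\ln2-\frac14)/(3-\ln2)\approx0.49$. The total gain is a fraction $3\ln2/(3-\ln2)\approx0.90$ of $\Pi$.

### 4.3 The Exact Ceiling

With the right parameters, this construction is the best possible. For $q\in(0,1]$, let

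$$
\sigma_q(u)=\tau q+wu,\qquad J(q)=\int_q^1\frac{(\sigma_q(u)-\varphi(u))^+}{u^2}\,du .
$$

Define $\rho(w)$ as the positive solution of

$$
\rho=g+\max_{0<q\le1}\frac{J(q)}{1+r(q)},\qquad\text{where }\gamma=\tau+\rho. \tag{5}
$$

Without the last term, this is the equation for $\rho_0(w)$. That term is the value of the anonymous consumers. The following lemma is proved in Appendix A.

**Lemma 4.** *Equation (5) has a unique positive solution. At this solution, let $q$ be a maximizer, and set $c=\gamma/(1+\gamma)$ and $h=(\gamma+\tau q)/(\gamma+\tau)$. Then $0<q<c<h\le1$, both $\Gamma_A$ and $\Gamma_B$ are positive, and*

$$
g+J(q)=\int_q^h\frac{\sigma_q(u)}{u^2}\,du+L(h)-\gamma T(h)=wL(q)+(\gamma+\tau)L(h). \tag{6}
$$

Solving (5) numerically gives

$$
\begin{aligned}
\rho(0)&\approx0.5938,&&\text{at }(q,c,h)\approx(0.32,\,0.61,\,0.74),\\
\rho(1)&\approx0.9027,&&\text{at }(q,c,h)\approx(0.24,\,0.47,\,1).
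\end{aligned}
$$

Our main result is the following.

**Proposition 4.** *Fix $w\in[0,1]$.*

1. *In every market, and relative to every no-sharing equilibrium, every harmless mechanism satisfies*
$$\Delta\Pi+w\Delta CW\le\rho(w)\,\Pi .$$
2. *The deadweight loss of every no-sharing equilibrium is at most $\rho(1)\,\Pi$.*
3. *For every $\delta>0$ there is a market in which the flag mechanism is Pareto-improving, strictly benefits both firms, and satisfies $\Delta\Pi+w\Delta CW\ge(\rho(w)-\delta)\,\Pi$. Equilibrium prices in this market are unique, with and without sharing.*

Part 2 limits the total gain from any intervention at all, including lotteries that protect consumers only in expectation.

The idea of the upper bound is that anonymous consumers are constrained from two sides. If many have high values, then $A$ would have cut its price. If many have low values, then $B$ would have raised its price, unless $R_B$ is large, in which case $\Pi$ is large too. We therefore charge each low-value anonymous consumer for the revenue that she forces $B$ to have. For a suitable threshold, the gain net of this charge is bounded by a monotone function of the value, and Lemma 2 applies.

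**Proof.** Let $\rho=\rho(w)$ and $\kappa=\rho-g$. Then $\kappa>0$, and (5) gives

$$
J(q)-\kappa r(q)\le\kappa\qquad\text{for all }q\in(0,1]. \tag{7}
$$

*Part 1.* Assume $p_A\ge p_B$. If $p_A=0$, then $G_\emptyset\le0$ and Lemma 3 suffices. Otherwise, rescale money so that $p_A=1$. Let $z$ be $A$'s uniform price after sharing.

An anonymous consumer contributes a positive amount only if she moves from $B$ to $A$. For such a consumer, $y<1$, $\delta u=y-z\ge0$, and $\delta W=x\le y$. By (3),

$$
G_\emptyset\le\int_{z\le y<1}(\tau z+wy)\,d\mu_\emptyset. \tag{8}
$$

Let $q_0\in(0,1)$ be the unique solution of $q_0=\kappa(1-\sqrt{q_0})$. Set $q=\min\{1,\max\{z,q_0\}\}$ and $s=\sqrt q$. Without sharing, $B$ could have charged $1-s$ and sold to every anonymous consumer with $y<s$, since $x\le y$. Hence

$$
R_B\ge(1-s)\,\mu_\emptyset(y<s). \tag{9}
$$

The coefficient of $R_B$ in Lemma 3 is $-\kappa$. Substituting (8) and (9) there, we obtain

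$$
\Delta\Pi+w\Delta CW-\rho\Pi\le\int_{0\le y<1}\varphi(y)\,d\mu_B+\int_{0\le y<1}U(y)\,d\mu_\emptyset-\rho R_A, \tag{10}
$$

where $U(y)=(\tau z+wy)\mathbf 1[y\ge z]-\kappa(1-s)\mathbf 1[y<s]$. Define

$$
V(y)=\begin{cases}\varphi(y)&\text{if }0\le y<q,\\ \sigma_q(y)-\kappa(1-s)&\text{if }q\le y<s,\\ \max\{\sigma_q(y),\varphi(y)\}&\text{if }s\le y<1.\end{cases}
$$

We check three properties of $V$.

First, $V\ge\varphi$. Only the middle interval needs an argument. There, $V(y)\ge q-\kappa(1-s)\ge0$, because $q\ge q_0$. Moreover, the difference $\sigma_q(y)-\kappa(1-s)-(y-\gamma(1-y))$ decreases in $y$. At $y=s$ it equals $(1-s)(\gamma-\kappa-\tau s)$, which is nonnegative because $\gamma-\kappa=\tau+g$.

Second, $V\ge U$. For $q\le y<1$ this follows from $z\le q$. For $y<\min\{q,z\}$ we have $U(y)\le0$. In the remaining case $z\le y<q$, so $q=q_0$ and $U(y)\le y-q_0<0$.

Third, $V$ is nondecreasing. Each piece is nondecreasing, the jump at $q$ is nonnegative by the first property, and the jump at $s$ is nonnegative by definition.

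Since $V$ also vanishes near $0$, Lemma 2 bounds the two integrals in (10) together by

$$
R_A\int_0^1\frac{V(u)}{u^2}\,du=R_A\Big[g+J(q)-\kappa(1-s)\Big(\frac1q-\frac1s\Big)\Big]=R_A\,[g+J(q)-\kappa r(q)].
$$

By (7), this is at most $(g+\kappa)R_A=\rho R_A$. So the right side of (10) is nonpositive.

*Part 2.* Set $w=1$. The proof of Lemma 3 then bounds the contribution of each misallocated consumer in $S_A$ or $S_B$ by $|x|$, which is her entire deadweight loss. With $z=0$, the right side of (8) bounds the entire deadweight loss on $S_\emptyset$. So (10) holds with $z=0$ and with the deadweight loss in place of $\Delta\Pi+\Delta CW$. The rest of the argument is unchanged.

*Part 3.* Use the market of Section 4.2 with the parameters of Lemma 4. Since $\Gamma_A,\Gamma_B>0$, both firms strictly gain for small $\varepsilon$. Let $\varepsilon\to0$ and then $k\to1$. By Proposition 3, we have $\Pi\ge1$, and $\Delta\Pi+w\Delta CW-\rho\Pi$ converges to

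$$
\int_q^h\frac{\sigma_q(u)}{u^2}\,du+[L(h)-\gamma T(h)]+r\,[L(c)-\gamma T(c)]-\rho(1+r).
$$

By (6), this equals $g+J(q)+rg-\rho(1+r)=J(q)-\kappa(1+r)$. This is zero, because $q$ is a maximizer in (5). ∎

### 4.4 The Ceiling for Consumers

Under a Pareto-improving mechanism $\Delta\Pi\ge0$, so consumers gain at most $\rho(1)\Pi$. They can get almost all of this. We keep the efficient allocation, but extend the low prices to some high-value consumers until the firms have almost nothing left to give.

**Proposition 5.** *The supremum of $\Delta CW/\Pi$, over all markets with $\Pi>0$ and all Pareto-improving mechanisms, is $\rho(1)$. It is approached with one label per firm and with unique equilibrium prices.*

It follows that the ceiling for a weight $w>1$ is $w\rho(1)$. Together with Proposition 4, this covers all nonnegative weightings.

**Proof.** Use the market of Section 4.2 with the parameters of Lemma 4 for $w=1$. Then $h=1$, and $\Gamma_A>0$ says that $rT(c)<1-q$. Set

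$$
\lambda=1-k+\frac{k\,rT(c)}{1-q}.
$$

For $k$ close to $1$ we have $2(1-k)\le\lambda<1$.

Firm $B$ flags each consumer in $S_B$ with probability $\lambda$. Firm $A$ flags every consumer with $u<1$, and flags each consumer with $u\ge1$ with probability $2k-1$. No location is disclosed.

If $B$ charges flagged consumers $\varepsilon u$ with $u\in[c,1]$, it earns $r(k-(1-k)u)$. Its revenue increases below $c$ and is nonincreasing above $1$. So its price for them is $c\varepsilon$.

Next consider $A$'s uniform price $z$, against $p_B=\varepsilon+d$. On $(q+d,1+d)$, the derivative of $A$'s revenue is at most $1-\lambda-k+\varepsilon/q^2$. This is negative for small $\varepsilon$, because $1-\lambda-k\le-(1-k)$.

Prices above $1+d$ are also suboptimal. If $d\ge0$, revenue is nonincreasing there. If $d<0$, revenue there is at most $1-\lambda$, whereas price $q+d$ earns at least $1-\lambda+(1-k)(1-q)-\varepsilon/q$.

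So $A$ serves all anonymous consumers in every equilibrium. As in Proposition 3, this forces uniform prices $(q,\varepsilon)$. These prices do form an equilibrium. A higher price wins $B$ no anonymous consumers and lowers its revenue on $S_A$. A price $z<\varepsilon$ gains at most $\varepsilon(\varepsilon-z)/q^2$ on $S_\emptyset$ and loses $2(1-k)r(\varepsilon-z)/\varepsilon$ on $S_A$.

No consumer faces a higher posted price than before, so the mechanism is harmless. The firms' gains are

$$
\Delta\pi_A=(1-q)(\lambda+k-1)-krT(c)=0,\qquad \Delta\pi_B=r(1-k)(1-c)-O(\varepsilon)>0 .
$$

The allocation is the same as under the flag mechanism, so $(\Delta\Pi+\Delta CW)/\Pi\to\rho(1)$ as $\varepsilon\to0$ and then $k\to1$. In the same limit, $\Delta\Pi\to0$. ∎

### 4.5 Comparison with the Firm-Optimal List

Finally, we fix a market and ask how much GT's mechanism can be improved. Their list discloses the consumers with $p_A/2<x<p_A$ on $S_B$ and those with $p_B/2<-x<p_B$ on $S_A$. This only lowers the revenue from deviations in (1), so the old uniform prices remain an equilibrium. Let $\Pi^*\ge\Pi$ be the resulting joint profit, and let

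$$
\beta=\max_{0<q\le1}\frac{1-q}{1+r(q)}\approx0.4486 .
$$

**Proposition 6.** *Every harmless mechanism yields joint profit at most $\Pi^*+\beta\Pi\le(1+\beta)\Pi^*$. The factor $1+\beta$ is approached by Pareto-improving flag mechanisms, in markets where no list is Pareto-improving.*

**Proof.** By Lemma 1, a harmless mechanism collects at most $p_A$ from an $S_B$ consumer with $x\ge p_A$, and at most $\max\{x,p_A-x\}$ from one with $x<p_A$. The list collects exactly these amounts. The same holds on $S_A$, and $S_{AB}$ is unaffected. It remains to show that $G_\emptyset\le\beta\Pi$ when $w=0$.

As before, we may assume $1=p_A\ge p_B$. By (8), $G_\emptyset\le zm$, where $m=\mu_\emptyset(z\le y<1)$. Suppose $zm>0$. Condition (1) gives $m\le R_A(1/z-1)$, so $m=R_A(1/q-1)$ for some $q\in[z,1)$.

Let $s=\sqrt q$. By (1), at most $R_A(1/s-1)$ of the mass $m$ has $y\ge s$. By (9), it follows that $R_B\ge(1-s)R_A(1/q-1/s)=r(q)R_A$. Therefore

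$$
G_\emptyset\le qm=(1-q)R_A\le\beta\,(1+r(q))R_A\le\beta(R_A+R_B)\le\beta\Pi .
$$

For tightness, apply Proposition 3 with $h=1$ and with $q$ attaining $\beta$. For $c$ close to $1$, both $\Gamma_A$ and $\Gamma_B$ are positive. As $\varepsilon\to0$ and then $k,c\to1$, we have $\Pi^*/\Pi\to1$ and $\Delta\Pi/\Pi\to(1-q)/(1+r)=\beta$. ∎

## 5 Conclusion

We found the largest gains that Pareto-improving data-sharing can deliver in a covered Hotelling duopoly with a pure price equilibrium. They are more than ten times the gains in the uniform benchmark, but always below the industry's initial profit.

The results bear on regulation in two ways. First, limiting the precision of shared data can create Pareto improvements: in the markets of Section 4.2 with $h=1$, one exists with a coarse flag and none exists with lists. Second, much of the benefit may reach consumers who appear in no database, so an assessment confined to the people whose data is shared can miss it.

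Our constructions use GT's assumption that an identified consumer cannot claim the uniform price. We have also not determined the profit ceiling for lotteries that protect consumers only in expectation. By Proposition 4, it lies between $\rho(0)$ and $\rho(1)$. Markets with more than two firms, or without a pure equilibrium, are outside our analysis.

## References

Ali, S. N., Lewis, G., and Vasserman, S. (2023). Voluntary disclosure and personalized pricing. *Review of Economic Studies* 90.

Anderson, S. P., and Renault, R. (2003). Efficiency and surplus bounds in Cournot competition. *Journal of Economic Theory* 113.

Bergemann, D., Brooks, B., and Morris, S. (2015). The limits of price discrimination. *American Economic Review* 105.

Choe, C., Cong, J., and Wang, C. (2024). Softening competition through unilateral sharing of customer data. *Management Science* 70.

Colin-Mourre, M., Garrido-Lucero, F., and Loiseau, P. (2026). Pareto-optimal and strategyproof data-sharing between competitors. arXiv:2611.26108.

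Condorelli, D., and Szentes, B. (2022). Surplus sharing in Cournot oligopoly. *Theoretical Economics* 17.

Elliott, M., Galeotti, A., Koh, A., and Li, W. (2021). Market segmentation through information. Working paper.

Gradwohl, R., and Tennenholtz, M. (2022). Pareto-improving data-sharing. arXiv:2205.11295.

Gradwohl, R., and Tennenholtz, M. (2023). Selling data to a competitor. arXiv:2302.00285.

Hartline, J., Hoy, D., and Taggart, S. (2014). Price of anarchy for auction revenue. *ACM Conference on Economics and Computation*.

Kremer, M., and Snyder, C. M. (2018). Worst-case bounds on R&D and pricing distortions. NBER Working Paper 25119.

Li, W. (2020). Using information to amplify competition. arXiv:2010.05342.

Thisse, J.-F., and Vives, X. (1988). On the strategic choice of spatial price policy. *American Economic Review* 78.

Tsoy, N., and Konstantinov, N. (2023). Strategic data sharing between competitors. arXiv:2305.16052.

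# Appendix

## A The Extremal Parameters

**Proof of Lemma 4.**

*Existence and uniqueness.* For $q<1$ we have $J(q)>0$, because $\sigma_q(q)=q>\varphi(q)$. Also $J(q)\le\ln(1/q)$, because $\sigma_q(u)\le u$ for $u\ge q$. So the continuous function $J/(1+r)$ tends to zero at both ends of $(0,1)$, and its maximum is positive and interior.

The right side of (5) is the maximum over $q$ of a weighted average of $g$ and $g+J(q)$, with weights that do not depend on $\gamma$. Both quantities are nonincreasing in $\gamma$, since

$$
g+J(q)=\int_0^1\frac{\max\{\varphi(u),\,\sigma_q(u)\mathbf 1[u\ge q]\}}{u^2}\,du. \tag{11}
$$

A change in $\gamma$ moves (11) by no more than it moves $g$. The right side of (5) is therefore positive, continuous, and nonincreasing in $\rho$. Hence (5) has exactly one positive solution.

*The maximizer.* Fix this solution, and let $\kappa=\rho-g$. A maximizer in (5) also maximizes $F=J-\kappa r$, by (7).

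The lines $\sigma_q(u)$ and $u-\gamma(1-u)$ cross at $h=(\gamma+\tau q)/(\gamma+\tau)\in(q,1]$. Their common value is positive, so $h>c$. On $[q,1]$, we have $\sigma_q>\varphi$ exactly when $u<h$. Differentiating, and writing $s=\sqrt q$, we get

$$
q^2F'(q)=\varphi(q)-q+\tau q\Big(1-\frac qh\Big)+\kappa(1-s).
$$

For $c\le q<1$ this is at most $(1-q)(-\gamma+\tau+\kappa)=-g(1-q)<0$. So a maximizer satisfies $q<c$. The first equality in (6) now follows from (11), and the second by integration. The condition $F'(q)=0$ also gives

$$
\kappa(1-s)\le q. \tag{12}
$$

*Firm $B$ gains.* We have $L(c)\ge1-c=1/(1+\gamma)$ and

$$
T(h)\le\frac12\Big(\frac1h-1\Big)^2=\frac{\tau^2(1-q)^2}{2(\gamma+\tau q)^2}.
$$

Since $r=(1-s)^2/s^2$, the inequality $\Gamma_B>0$ follows from

$$
\frac{2(\gamma+\tau q)^2}{1+\gamma}>\tau^2(s+q)^2 .
$$

With $q$ held fixed, the left side strictly increases in $\gamma$, and $\gamma>\tau$. At $\gamma=\tau$ it equals $2\tau^2(1+q)^2/(1+\tau)$, which is at least the right side.

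*Firm $A$ gains.* We first bound $\rho$ from below. Since $r(1/4)=1$, equation (5) gives $2\rho\ge(g+J(1/4))+g$. By (11), $g+J(1/4)\ge\frac34\tau+2w\ln2$. Also $g\ge L(1/2)-\gamma T(1/2)=\ln2-\gamma(1-\ln2)$. Substituting $\gamma=\tau+\rho$ yields

$$
\rho\ge\frac{(2\ln2-\frac14)\,\tau+(3\ln2)\,w}{3-\ln2}\ge0.49\,\tau+0.9\,w,
$$

and hence $\gamma\ge1.49\,\tau+0.9\,w$.

Next, the trapezoid bound $\ln(1+1/\gamma)\le\frac12\big(\frac1\gamma+\frac1{1+\gamma}\big)$ gives

$$
g+T(c)=\gamma\ln\Big(1+\frac1\gamma\Big)-1+\frac1\gamma\ \le\ \psi(\gamma),\qquad\text{where }\psi(\gamma)=\frac1\gamma-\frac1{2+2\gamma}.
$$

The function $\psi$ is decreasing and convex, with $\psi(1.49)<0.48$ and $\psi(0.9)<0.85$. Thus $\psi(\gamma)<0.48\,\tau+0.85\,w<\rho$, and so $T(c)<\kappa$. By (12),

$$
rT(c)<\frac{(1-s)^2\kappa}{q}\le1-s<1-q .
$$

Finally, $L(h)\ge1-h\ge q/h-q$, because $q\le h$. Therefore $\Gamma_A\ge1-q-rT(c)>0$. ∎
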